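# On Approximately Universal Differentially Private Mechanisms for Arbitrary Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A differentially private mechanism has *universal ratio* $\beta$ if every consumer can transform its output so that her error is at most $\beta$ times that of the best mechanism designed for her alone. Zeng, Cai, Lu and Naughton proved that count-range queries admit ratio 2 but not ratio 1. Which other queries admit a constant ratio? We answer this question for every family of yes/no queries. We define a geometric parameter, the *width*, and prove that the best ratio lies between two fixed powers of it. For consumers with arbitrary losses the same holds up to an iterated logarithm. Moreover, two such consumers witness every obstruction: if each pair can be served with ratio $\beta$, then one mechanism serves all of them with ratio $O(\beta^{20})$. Finally, for a fixed number $k$ of counts, or a histogram with $k+1$ cells, the best ratio on $n$ rows is $\Theta((\varepsilon n)^{k-1})$. The factor 2 for one range thus becomes linear in $n$ for a conjunction of two ranges.

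**Categories and Subject Descriptors:** H.2.0 [Database Management]: General—*Security*

**General Terms:** Algorithms, Security, Theory

## 1. INTRODUCTION

A database that publishes a private statistic has many readers, with different side information and different uses for the answer. Serving them separately spends the privacy budget repeatedly. One would prefer a single release from which each reader can get nearly what she would have got on her own.

For one count and monotone losses, Ghosh et al. [6] achieved this with no loss at all. Brenner and Nissim [3] showed that this is essentially the only such query, and asked for an approximate theory covering sums, histograms and other queries. Zeng et al. [12] took a step in that direction. They considered the yes/no query "does the count lie in this range?", which the criterion of [3] does not decide. They proved that no release is optimal for all consumers, but that the geometric mechanism is within a factor 2 for each of them.

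That result leaves two possibilities. The known impossibility theorems might only concern constant factors, or count-range queries might be special. Existing proofs cannot tell these apart, because they rely on privacy constraints being exactly tight.

We show that count-range queries are special, and we identify the reason. Start at a database and move a fixed distance toward databases with the opposite answer. A count can only move up or down. Two counts can move in many distinguishable directions. The *width* of a family of queries measures the number of such directions. Our main result, Theorem 1, says that a family of yes/no queries of width $W$ has best ratio between $W^{1/12}/9$ and $O(W^{10})$. A constant ratio is therefore possible exactly when the width is bounded. Our construction also serves any $p$ yes/no consumers with ratio $2^{O(p)}$, whatever their queries, with no increase in the privacy budget. The exponential dependence is necessary (Theorem 2).

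We then allow arbitrary actions and losses. The impossibility proof of [12] exhibits two incompatible consumers. We prove that, up to a polynomial, every lower bound on the ratio has such a proof (Theorem 3). Width continues to determine the ratio, up to an iterated logarithm (Theorem 4).

Finally, we find the exact order of the ratio for histograms and bundles of counts, two of the cases singled out in [3]. In dimension $k$ it is $\Theta((\varepsilon n)^{k-1})$. If the common release may spend $(1+\eta)\varepsilon$, it is $\Theta(\min\{\varepsilon n,1/\eta\}^{k-1})$ (Theorem 5).

Section 2 gives the model and defines width. Section 3 treats yes/no queries, Section 4 arbitrary losses, and Section 5 several counts. Section 6 reviews related work and Section 7 concludes.

## 2. PRELIMINARIES

### 2.1 States and Diff. Privacy

A database consists of $n$ rows from a finite domain. Two databases are neighbors if they differ in one row. We fix a function of the database, called its *state*, with set of values $X$, where $|X|\ge2$. Queries, priors and mechanisms depend on the database through its state. Taking the state to be a count gives the count-oriented setting of [12]. The state may also be a vector of counts or the whole database.

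Join two states if they arise from neighboring databases. This is the privacy constraint graph of [3]. Throughout, $0<\varepsilon\le1$, and $d(x,z)$ denotes **$\varepsilon$ times the graph distance**. Thus edges have length at most 1, and all distances are at most $n$. A *shell* around $x$ is a set $\{z: r\le d(x,z)\le r+1\}$.

A mechanism is a stochastic matrix $A(x,o)$ with countably many outputs $o$. It is $\varepsilon$-differentially private, or simply *private*, if

$$A(x,o)\le e^{d(x,z)}A(z,o)\qquad\text{for all }x,z,o.\tag{1}$$

Adding standard Laplace noise $N$ to a 1-Lipschitz function and comparing the result with a threshold is private [4]. We use the bound

$$\Pr[N>t]\le \tfrac12e^{-t}\qquad\text{for every real }t.\tag{2}$$

### 2.2 Utility Model

A *consumer* has a finite set $Y$ of actions and a loss $\ell:X\times Y\to[0,\infty)$, into which we absorb her prior. Her error under a mechanism $M$ with range $Y$ is $\sum_{x,y}\ell(x,y)M(x,y)$. Let $\mathrm{OPT}$ be its minimum over private $M$. A *transformation* is a stochastic matrix $T$ from outputs to actions.

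**Definition 1.** *(Ratio [12]): A mechanism $A$ has ratio $\beta\ge1$ for a class of consumers if each of them has a transformation $T$ such that her error under $AT$ is at most $\beta\cdot\mathrm{OPT}$.*

A *yes/no query* is a nonconstant function $f:X\to\{yes,no\}$. A consumer of $f$ has these two actions. At state $x$ she loses an arbitrary amount $w(x)\ge0$ for the wrong answer and nothing for the right one. This is the weighted error of [12].

For a nonempty family $\mathcal F$ of yes/no queries, let $\beta(\mathcal F)$ be the infimum of the ratios of private mechanisms for all consumers of all $f\in\mathcal F$. Let $\beta_{\rm all}$ be the corresponding infimum for all consumers, with arbitrary losses.

### 2.3 Width

For a yes/no query $f$, define

$$g_f(x,z)=\max_{u:\,f(u)\ne f(x)}\big(d(x,u)-d(z,u)\big).$$

This is the progress that a move from $x$ to $z$ makes toward some state with the opposite answer. We have $g_f(x,z)\le d(x,z)$, with equality if $f(x)\ne f(z)$. Put

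$$\rho(x,z)=\max_{f\in\mathcal F}\max\{g_f(x,z),\,g_f(z,x)\}.$$

The inner maximum is $d(x,z)$ when the two answers differ. When they agree, it is the maximum of $|d(x,u)-d(z,u)|$ over states $u$ with the opposite answer. Hence $\rho$ is a pseudometric and $\rho\le d$. Also,

$$|g_f(x,z)-g_f(x,z')|\le\rho(z,z').\tag{3}$$

Indeed, if $f(z)\ne f(z')$, then $\rho(z,z')=d(z,z')$. If both agree with $f(x)$, each term defining $g_f$ changes by at most $\rho(z,z')$. If both disagree with $f(x)$, the left side is $|d(x,z)-d(x,z')|\le\rho(z,z')$.

A set is *$s$-separated* if $\rho(z,z')>s$ for all its distinct points.

**Definition 2.** *(Fan and width): A set $S$ is a fan with center $x$ and radius $r\ge0$ if, for some $f\in\mathcal F$, every $z\in S$ has $g_f(x,z)\ge r$. Its weight is $\sum_{z\in S}e^{r-d(x,z)}$. Let $\Phi(s)$ be the largest weight of an $s$-separated fan. The width of $\mathcal F$ is*

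$$W=\min_{s\ge0}\max\{e^s,\Phi(s)\}.$$

Each point of a fan has weight at most 1. The minimum exists because $\Phi$ is a nonincreasing, right-continuous step function.

For the family of all yes/no queries, $\rho=d$, and every set outside the open ball of radius $r$ around $x$ is a fan. To see this, let $f$ single out $x$. In that case $\Phi(s)$ is, within a factor $e$, the largest number of $s$-separated states in a shell. We call the resulting width the *width of $X$*.

For a single count, a shell contains at most two 1-separated states. So every family of yes/no queries about that count has width at most 4.

**Lemma 1.** *If every fan contained in $S$ has weight at most $w$, then each $\rho$-ball of radius $R$ contains at most $6w(2R+1)$ points of $S$.*

*Proof.* Fix $f\in\mathcal F$, an answer $b$, and a state $u$ with the other answer. The points of $S$ with answer $b$ in a shell around $u$ form a fan, and each has weight at least $1/e$. So there are at most $ew$ of them. Any two points of the ball with answer $b$ satisfy $|d(u,z)-d(u,z')|\le\rho(z,z')\le2R$. These points therefore lie in at most $2R+1$ shells. Now sum over the two answers. □

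We repeatedly use the following consequence of integration by parts. If, for every $R\ge0$, at most $a+bR$ of the numbers $t_i\ge0$ are at most $R$, then

$$\sum_i e^{-t_i/c}\le a+bc\qquad(c>0).\tag{4}$$

## 3. APPROXIMATE MECHANISMS FOR YES/NO QUERIES

**Theorem 1.** *There is an absolute constant $C$ such that, for every state space and every family $\mathcal F$ of yes/no queries of width $W$,*

$$\tfrac19W^{1/12}\le\beta(\mathcal F)\le CW^{10}.$$

We construct the mechanism in Section 3.1, analyze it in Section 3.2, and prove the lower bound in Section 3.3.

### 3.1 A Diff. Private Mechanism

We divide the states into cells and release a cell near the true state. A tailored mechanism can have error of order $e^{-r}$ at distance $r$, so our probabilities must decay at exactly that rate. The exponential mechanism [10] gives up part of the exponent to pay for normalization. We avoid this by letting only the likely outputs absorb the normalization.

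**Lemma 2.** *Let finitely many nonempty sets $V_z$ cover $X$, and suppose $\sum_z e^{-d(x,V_z)/8}\le\Lambda$ for every $x$. Then there is a private mechanism with*

$$A(x,z)\le(3\Lambda)^6e^{-d(x,V_z)}.$$

*Proof.* Write $d_z=d(x,V_z)$ and $\tau=(3\Lambda)^{-2}$. Define

$$A(x,z)=\min\Big\{\tau^{-3}e^{-d_z},\ \max\{\tau,\ \lambda(x)e^{-d_z/4}\}\Big\}.$$

At $\lambda(x)=0$ the entry takes its *floor* value

$$\min\{\tau,\tau^{-3}e^{-d_z}\}\le\tau^{7/8}(\tau^{-3}e^{-d_z})^{1/8}=\tau^{1/2}e^{-d_z/8}.$$

So the floors sum to at most $1/3$. At $\lambda(x)=1$, a cell containing $x$ has entry 1. By continuity we can choose $\lambda(x)\in(0,1]$ so that row $x$ sums to 1.

Call $z$ *heavy* at $x$ if $\lambda(x)e^{-d_z/4}\ge\tau$. In that case $e^{-3d_z/4}\ge\tau^3$, so the entry equals $\lambda(x)e^{-d_z/4}$. Every other entry equals its floor. The heavy entries thus sum to at least $2/3$.

Let $\delta=d(x,x')$, and suppose $\lambda(x')>e^{3\delta/4}\lambda(x)$. Each entry that is heavy at $x$ is then heavy at $x'$, and grows by a factor greater than $e^{\delta/2}$. Each other entry is at least its floor at $x'$, so it shrinks by a factor of at most $e^{\delta}$. Row $x'$ therefore sums to more than

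$$\tfrac23e^{\delta/2}+\tfrac13e^{-\delta}\ge1,$$

a contradiction.

Hence $\ln\lambda$ is $3/4$-Lipschitz. The logarithm of each column is built from 1-Lipschitz functions by a maximum and a minimum, which gives (1). □

This proof uses only that $d$ is a metric.

### 3.2 Multiple Consumers

*Proof of the upper bound in Theorem 1.* Choose $s$ with $e^s\le W$ and $\Phi(s)\le W$. Let $Z$ be a maximal $s$-separated set. Partition $X$ into cells $V_z$, for $z\in Z$, such that $V_z$ contains $z$ and lies within $\rho$-distance $s$ of it.

If $d(x,V_z)\le R$, then $\rho(x,z)\le R+s$. By Lemma 1 and (4), Lemma 2 applies with $\Lambda=6W(2s+17)$. We deploy the resulting mechanism $A$.

Fix a consumer of $f\in\mathcal F$. Let $E(x)$ be the probability that her optimal mechanism is wrong at $x$. Say that $u$ *claims* $z$ if

$$f(u)\ne f(z)\quad\text{and}\quad E(u)<\tfrac12e^{-d(u,z)}.$$

On output $z$, she answers $f(z)$ if no state claims $z$, and gives the opposite answer otherwise. We show that she is wrong at each $x$ with probability $O(W^{10})E(x)$. This is immediate if $E(x)>e^{-s-2}$, so assume otherwise. In particular $E(x)<1/2$.

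Call $z$ *bad* if it leads to the wrong answer for $x$. We first prove that

$$E(x)\ge e^{-2-g_f(x,z)}\qquad\text{for every bad }z.\tag{5}$$

If $f(z)\ne f(x)$, then $z$ is unclaimed. So $E(x)\ge\frac12e^{-d(x,z)}$, and (5) follows.

If $f(z)=f(x)$, then some $u$ claims $z$. Along a shortest path from $u$ to $x$, the probability that her optimal mechanism answers $f(x)$ starts below $1/2$ and ends above it. Let it cross $1/2$ on the edge from $v$ to $v'$. Privacy gives $E(u)\ge\frac12e^{-d(u,v')}$ and $E(x)\ge\frac12e^{-d(v,x)}$. Therefore

$$4E(u)E(x)\ge e^{-d(u,x)-1}.$$

Since $u$ claims $z$, we get $E(x)\ge\frac1{2e}e^{d(u,z)-d(u,x)}$, which again implies (5).

If $E(x)=0$, there are no bad outputs. Otherwise put $r=\ln(1/E(x))-s-2\ge0$. For each bad $z$, let $v_z$ be a point of $V_z$ nearest to $x$. By (3) and (5), $g_f(x,v_z)\ge r$.

If $\rho(v_z,v_{z'})\le s$, then $\rho(z,z')\le3s$. By Lemma 1 and greedy coloring, the points $v_z$ split into at most $6W(6s+1)$ sets that are $s$-separated. Each set is a fan with center $x$ and radius $r$, so it has weight at most $W$. Consequently

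$$\sum_{z\text{ bad}}A(x,z)\le(3\Lambda)^6\cdot6W(6s+1)\cdot We^{-r}=O\big(W^9\ln^7(2W)\big)E(x).$$

Multiply by $w(x)$ and sum over $x$. □

### 3.3 A Non-Existence Result

Some consumers force a good mechanism to use nearly disjoint outputs at the different points of a fan. Privacy then forces all those outputs to appear at the center. Another consumer pays for every one of them, whereas her own mechanism could have merged them.

Let $A$ be private with ratio $\beta$ for $\mathcal F$. For a function $t$ from outputs to $[0,1]$, write $A_x(t)=\sum_oA(x,o)t(o)$.

**Lemma 3.** *For every $f\in\mathcal F$, state $x$ and real number $a$, there is such a function $t$ with*

$$A_x(t)\le\tfrac\beta2e^{-a},\qquad A_z(1-t)\le\tfrac\beta2e^{a-g_f(x,z)}\quad\text{for all }z.$$

*Proof.* Consider the private mechanism that, at state $u$, answers $f(x)$ exactly when $d(x,u)+N\le a$. Let $E$ be its vector of error probabilities. By (2), $E(x)\le\frac12e^{-a}$, and $E(u)\le\frac12e^{a-d(x,u)}$ whenever $f(u)\ne f(x)$.

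The error vectors of transformations of $A$ form a compact convex set. One of them is at most $\beta E$ in every coordinate. Otherwise a separating hyperplane would give weights $w\ge0$ for which every transformation has error above $\beta\sum_uw(u)E(u)\ge\beta\,\mathrm{OPT}$.

Let $t(o)$ be the probability that this transformation gives the answer opposite to $f(x)$. The first bound follows. For the second, use $A_z(1-t)\le e^{d(z,u)}A_u(1-t)$ and minimize over $u$ with $f(u)\ne f(x)$. □

Define the overlap $\mathrm{ov}(x,z)=\sum_o\min\{A(x,o),A(z,o)\}$. It is at most $A_x(t)+A_z(1-t)$ for every $t$. Taking $a=g_f(x,z)/2$, and using the symmetry of the overlap, we get

$$\mathrm{ov}(x,z)\le\beta e^{-\rho(x,z)/2}.\tag{6}$$

**Lemma 4.** *Suppose a fan $S$ satisfies $\sum_{z'\in S\setminus\{z\}}\mathrm{ov}(z,z')\le1/4$ for every $z\in S$. Then its weight is at most $2\beta^2$.*

*Proof.* Let the fan have center $x$ and radius $r$, and put $p_z=e^{r-d(x,z)}$. Lemma 3 with $a=r-\ln\beta$ gives $e^rA_x(t)\le\beta^2/2$, and $A_z(t)\ge1/2$ for all $z\in S$.

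Privacy gives $e^rA(x,o)\ge\max_{z\in S}p_zA(z,o)$. For nonnegative numbers, $\max_ib_i\ge\sum_ib_i-\sum_{i<j}\min\{b_i,b_j\}$. Hence

$$\frac{\beta^2}2\ \ge\ \sum_zp_zA_z(t)-\sum_{\{z,z'\}}(p_z+p_{z'})\,\mathrm{ov}(z,z')\ \ge\ \frac14\sum_zp_z.\qquad\square$$

*Proof of the lower bound in Theorem 1.* Let $s=12\ln(9\beta)$. It suffices to show $\Phi(s)\le2\beta^2$, since then $W\le(9\beta)^{12}$.

Suppose not. Take an inclusion-minimal $s$-separated set $S$ that, for some center and radius, is a fan of weight above $2\beta^2$. Removing a point lowers a weight by at most 1. So every fan contained in $S$ has weight at most $2\beta^2+1\le3\beta^2$. For $z\in S$, Lemma 1, (4) and (6) give

$$\sum_{z'\in S\setminus\{z\}}\mathrm{ov}(z,z')\le\beta e^{-s/4}\sum_{z'\in S}e^{-\rho(z,z')/4}\le\frac{162\beta^3}{729\beta^3}<\frac14.$$

This contradicts Lemma 4. □

### 3.4 A Fixed Number of Consumers

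Even two consumers of a count-range query cannot always be served optimally together [12]. In contrast, any fixed number of yes/no consumers can be served within a constant factor, regardless of width.

**Theorem 2.** *For any $p$ consumers of arbitrary yes/no queries, some private mechanism has ratio $O(2^{7p})$. There are $p$ consumers of threshold queries for which every private mechanism has ratio $\Omega(2^p/p)$.*

*Proof.* Label each state with the likelier answer of each consumer's optimal mechanism, breaking ties arbitrarily. This defines at most $2^p$ cells. Apply Lemma 2 with $\Lambda=2^p$, and let each consumer read her answer from the label of the released cell.

If a cell $V$ gives her the wrong answer for $x$, privacy of her optimal mechanism implies $E(x)\ge\frac12e^{-d(x,V)}$. Summing over cells gives ratio at most $2^{p+1}(3\cdot2^p)^6$.

For the lower bound, assume $p\ge3$. Let each row consist of $p$ bits, and let the state be the vector of column counts. Then $X=\{0,\dots,n\}^p$ and $d(x,z)=\varepsilon\|x-z\|_\infty$. Choose $n$ even so that $r=\varepsilon n/2$ satisfies $2^{p-1}/e\le e^r\le2^{p-1}$.

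Consumer $i$ asks whether $x_i>n/2$, and has the uniform prior on $\{0,n\}^p$. Her optimal error is at most $e^{-r}/2$ by (2). Every corner is at distance $r$ from the center of the cube. So, by (1), all $p$ answers are right with probability at most $2^{-p}e^r\le1/2$. A union bound gives $p\beta e^{-r}/2\ge1/2$. □

## 4. APPROXIMATE MECHANISMS FOR ARBITRARY LOSSES

From now on, separation refers to $d$. Suppose $Z$ is a maximal $s$-separated set with at most $m$ points in each shell. Assign each state to a nearest point of $Z$. Lemma 2 and (4) then give a private mechanism with range $Z$ and

$$A(x,z)\le\big(3m(s+9)\big)^6e^s\cdot e^{-d(x,z)}.\tag{7}$$

### 4.1 Two Consumers Suffice

**Theorem 3.** *Suppose that for every pair of consumers there is a private mechanism, which may depend on the pair, with ratio $\beta$ for both. Then $\beta_{\rm all}=O(\beta^{20})$.*

For a consumer with loss $\ell$, put

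$$v(z)=\min_y\sum_x\ell(x,y)e^{-d(x,z)}.$$

Call a set $S$ *sparse* if $\sum_{z'\in S\setminus\{z\}}e^{-d(z,z')/2}\le1/(2\beta)$ for every $z\in S$.

**Lemma 5.** *Under the hypothesis of Theorem 3, $\sum_{z\in S}v(z)\le2\beta\,\mathrm{OPT}$ for every consumer and every sparse $S$.*

*Proof.* Pair her with a second consumer who wants to identify a point of $S$. His actions are the points of $S$. He loses $v(z)$ if the state is $z\in S$ and he names another point, and loses nothing otherwise.

The exponential mechanism, with probabilities proportional to $e^{-d(x,z)/2}$, is private. By sparsity its error for him is at most $\sum_Sv(z)/(2\beta)$.

Apply both consumers' transformations to the mechanism for this pair. We obtain a private mechanism $B(x;y,z)$ that outputs both actions and satisfies

$$\sum_{z\in S}v(z)\sum_yB(z;y,z)\ge\frac12\sum_{z\in S}v(z).$$

By (1), the first consumer's error satisfies

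$$\beta\,\mathrm{OPT}\ge\sum_{x,y,z}\ell(x,y)B(x;y,z)\ge\sum_{y,z}B(z;y,z)\sum_x\ell(x,y)e^{-d(x,z)}\ge\frac12\sum_{z\in S}v(z).\qquad\square$$

*Proof of Theorem 3.* Let a sparse set $S$ of size $m$ lie in the shell $r\le d(x,\cdot)\le r+1$. Consider a consumer with two actions. The first costs 1 on $S$, the second costs $e^r$ at $x$, and all other losses are zero. Then $v(z)\ge1/e$ on $S$.

She can take the second action exactly when $d(x,\cdot)+N>r-\frac12\ln m$. By (2), this shows $\mathrm{OPT}\le\sqrt m$. Lemma 5 now gives

$$m\le4e^2\beta^2<30\beta^2.$$

Put $s=6\ln(6\beta)$, so that $e^{s/2}=216\beta^3$. Every $s$-separated set of at most $31\beta^2$ points is sparse. Hence a maximal $s$-separated set $Z$ has at most $30\beta^2$ points in each shell. It follows that $Z$ is itself sparse, because

$$\sum_{z'\in Z\setminus\{z\}}e^{-d(z,z')/2}\le30\beta^2\sum_{j\ge0}e^{-(s+j)/2}\le\frac{77}{216\beta}.$$

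Deploy the mechanism (7), which here satisfies $A(x,z)\le O(\beta^{18}\ln^6(2\beta))e^{-d(x,z)}$. On output $z$, each consumer takes the action attaining her $v(z)$. Lemma 5 bounds her error by $O(\beta^{19}\ln^6(2\beta))\,\mathrm{OPT}$. □

### 4.2 Width and Arbitrary Losses

Let $\log^{(t)}$ denote the $t$-fold iterate of $u\mapsto\max\{1,\ln u\}$.

**Theorem 4.** *Let $W$ be the width of $X$. For every fixed integer $t\ge1$,*

$$\tfrac19W^{1/12}\le\beta_{\rm all}\le O\big(W^{2t+10}\log^{(t)}n\big).$$

A natural transformation runs the consumer's optimal mechanism on the released state. This can lose a factor proportional to the diameter. An action's probability may grow along a path just as fast as the noise decays, and she then pays at every step. We therefore discard an action at $z$ if it is much likelier at another state nearby.

**Lemma 6.** *Let $A$ have range $Z\subseteq X$. Let $\omega\ge0$ satisfy $\sum_{z'\in Z}\omega(z,z')\le1/2$ for every $z\in Z$. Given a mechanism $M$, put*

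$$Z_y=\{z\in Z: M(z,y)\ge\omega(z,z')M(z',y)\text{ for all }z'\in Z\}.$$

*Then some transformation $T$ satisfies*

$$(AT)(x,y)\le2\sum_{z\in Z_y}A(x,z)M(z,y).$$

*Proof.* For a fixed $z$, the actions $y$ with $z\notin Z_y$ have total probability at most $\sum_y\sum_{z'}\omega(z,z')M(z',y)\le1/2$. Let $T(z,\cdot)$ be $M(z,\cdot)$ conditioned on the remaining actions. □

*Proof of Theorem 4.* The lower bound follows from Theorem 1.

For the upper bound, take $s$ attaining the width and a maximal $s$-separated set $Z$. Each shell contains at most $m=eW$ points of $Z$. The mechanism (7) satisfies $A(x,z)\le O(W^8)e^{-d(x,z)}$.

Apply Lemma 6 to the consumer's optimal mechanism $M$, with

$$\omega(z,z')=\frac1{4m(1+d(z,z'))^2}.$$

The row sums of $\omega$ are at most $\pi^2/24<1/2$.

Fix $x$ and a nonzero column $y$, and put $h(z)=\ln(M(z,y)/M(x,y))$. It suffices to prove

$$\sum_{z\in Z_y}e^{h(z)-d(x,z)}=O\big(W^{2t+2}\log^{(t)}n\big).\tag{8}$$

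Privacy gives $|h(z)|\le d(x,z)$. For $z,z'\in Z_y$ we also have

$$|h(z)-h(z')|\le\ln(4m)+2\ln(1+d(z,z')).\tag{9}$$

For $H\ge1$, let $\Sigma(H)$ be the largest contribution to (8) of a subset on which $h$ lies in an interval $[a,a+H]$. Summing over shells gives $\Sigma(1)\le m\sum_{j\ge0}e^{1-j}\le5m$. Hence $\Sigma(H)\le10mH$.

We improve this bound recursively. Points of the subset with $d(x,z)>a+H$ contribute at most $m\sum_{j\ge0}e^{-j}\le2m$. Every other point $z$ has $a\le d(x,z)\le a+H$. On a shortest path from $x$ to $z$, take the first state at distance at least $a$ from $x$. Assign $z$ to a point of $Z$ within distance $s$ of that state.

The assigned points have distances from $x$ in an interval of length $2s+1$, so there are at most $m(2s+2)$ of them. Each group has diameter at most $2H+2s$. By (9),

$$\Sigma(H)\le2m+m(2s+2)\,\Sigma\big(\ln(4m)+2\ln(1+2H+2s)\big).$$

Start at $H=2n$ and apply this $t$ times. Each step costs a factor $O(W^2)$, and the final argument is $O(\ln(2W)+\log^{(t)}n)$. The bound $\Sigma(H)\le10mH$ then gives (8). □

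## 5. OPTIMAL RATIOS FOR SEVERAL COUNTS

We consider two state spaces in $\mathbb Z^k$.

1. *Bundles of counts.* Each row has $k$ bits, and the state is the vector of column counts. Then $X=\{0,\dots,n\}^k$ and $\|v\|=\max_i|v_i|$.
2. *Histograms.* Each row falls into one of $k+1$ cells, and the state lists the first $k$ counts. Then $X=\{x\in\mathbb Z_{\ge0}^k:\sum_ix_i\le n\}$ and $\|v\|=\max\{\sum_iv_i^+,\sum_iv_i^-\}$.

In both cases $d(x,z)=\varepsilon\|x-z\|$. We now allow the deployed mechanism a larger budget, while $\mathrm{OPT}$ still refers to budget $\varepsilon$. Constants in this section depend only on $k$.

**Theorem 5.** *Let $\varepsilon n\ge1$ and $0\le\eta\le1$, and put $L=\min\{\varepsilon n,1/\eta\}$, where $1/0=\infty$. In either state space, the best ratio of a $(1+\eta)\varepsilon$-differentially private mechanism for all consumers is*

$$\Theta(L^{k-1}).$$

*The lower bound already holds for consumers who want the exact state, with 0/1 loss and priors on two states. For bundles of counts it also holds for the consumers of the single query "are all $k$ counts between $n/4$ and $3n/4$?"*

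*Proof of the upper bound.* Let $Z$ be a maximal 1-separated set. By volume, a ball of radius $R$ contains at most $(2R+1)^k$ of its points. Lemma 2, applied to nearest-point cells in the metric $(1+\eta)d$, gives

$$A(x,z)=O\big(e^{-(1+\eta)d(x,z)}\big).$$

Apply Lemma 6 to the consumer's optimal $M$, with $\omega(z,z')=c_0(1+d(z,z'))^{-k-1}$ for a small enough constant $c_0$. We claim that

$$\sum_{z\in Z_y,\ d(x,z)\le R}e^{-d(x,z)}M(z,y)=O\big((1+R)^{k-1}\big)M(x,y).\tag{10}$$

Assume $R\ge1$. Take a $(1/R)$-net of the unit sphere with $O(R^{k-1})$ points, and group the states in (10) by their direction from $x$.

In one group, let $z_0$ be nearest to $x$. If $z$ in this group has $d(x,z)=d(x,z_0)+b$, then $d(z,z_0)\le b+2$. Since $z_0\in Z_y$ and $M$ is private,

$$e^{-d(x,z)}M(z,y)\le c_0^{-1}(3+b)^{k+1}e^{-b}M(x,y).$$

Only $O((1+j)^k)$ points of the group have $b\le j$. So the group contributes $O(M(x,y))$, which proves (10).

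Taking $R=\varepsilon n$ gives ratio $O((\varepsilon n)^{k-1})$. For $\eta>0$, integrating (10) against $\eta e^{-\eta R}\,dR$ gives ratio $O(\eta^{-(k-1)})$. □

For the lower bound, we show that consumers with two-point priors confine each column of the mechanism in each of the $k$ coordinates. We then count how much column mass is needed to cover a box.

*Proof of the lower bound.* Let $A$ have ratio $\beta$, and put

$$q=\Big\lfloor\frac{L}{20k(k+1)\varepsilon}\Big\rfloor.$$

If $\varepsilon q<1$, then $L=O(1)$ and there is nothing to prove.

Choose an integer point $c$ such that every integer point of $c+[-4kq,4kq]^k$ is a state. For histograms take $c_i=4kq$. For bundles take $c=(\lceil n/4\rceil,\lfloor n/2\rfloor,\dots,\lfloor n/2\rfloor)$. With $\mathbf e_i$ the $i$th unit vector, define

$$x_i^\pm=c\pm q(4k\,\mathbf e_i-\mathbf 1),\qquad D=\varepsilon q(4k-1).$$

For bundles, $x_i^+$ and $x_i^-$ have opposite answers to the stated query.

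Let $U$ be the set of integer points of $c+[-q,q]^k$. For $u\in U$, put $\xi_i=\varepsilon(u_i-c_i)$, which lies in $I=[-\varepsilon q,\varepsilon q]$. In both $u-x_i^-$ and $x_i^+-u$, coordinate $i$ is at least $q(4k-2)$, and the others lie in $[-2q,0]$. So in either norm,

$$d(u,x_i^-)=D+\xi_i,\qquad d(u,x_i^+)=D-\xi_i.\tag{11}$$

For real $\xi$, consider the consumer who must distinguish $x_i^-$ from $x_i^+$, with weights $e^{D+\xi}$ and $e^{D-\xi}$. Up to scaling, she belongs to each class in the theorem. At state $x$ she can compare $\varepsilon(x_i-c_i)+N$ with $\xi$, so $\mathrm{OPT}\le1$ by (2).

Her best transformation of $A$ has error $\sum_oF_{i,o}(\xi)$, where

$$F_{i,o}(\xi)=\min\big\{e^{D+\xi}A(x_i^-,o),\ e^{D-\xi}A(x_i^+,o)\big\}.$$

Thus $\sum_oF_{i,o}(\xi)\le\beta$ for every $\xi$.

Let $F_{i,o}$ attain its maximum $p_{i,o}$ over $I$ at $\xi_{i,o}$. For a nonzero column, $\ln F_{i,o}$ has slope $+1$ and then slope $-1$. Therefore

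$$F_{i,o}(\xi)\ge p_{i,o}e^{-|\xi-\xi_{i,o}|}\quad\text{for all }\xi,\quad\text{with equality on }I.$$

Since $\int_{-1}^1e^{-|\xi|}d\xi>1$, integrating over $I+[-1,1]$ gives

$$\sum_op_{i,o}\le\beta(2\varepsilon q+2).\tag{12}$$

We have $2\eta D\le1$. Privacy of $A$ and (11) therefore imply $A(u,o)\le e\,F_{i,o}(\xi_i)$ for each $i$. Take the geometric mean of these $k$ bounds and sum over $u\in U$. Using $\sum_{j\in\mathbb Z}e^{-|\varepsilon j-\xi|/k}\le3k/\varepsilon$ and the arithmetic-geometric mean inequality, we get

$$\sum_{u\in U}A(u,o)\le e\Big(\frac{3k}\varepsilon\Big)^k\cdot\frac1k\sum_{i=1}^kp_{i,o}.$$

Finally, sum over $o$ and apply (12):

$$(2q+1)^k\le e\,(3k/\varepsilon)^k\,\beta\,(2\varepsilon q+2).$$

Hence $\beta=\Omega((\varepsilon q)^{k-1})=\Omega(L^{k-1})$. □

## 6. RELATED WORK

Differential privacy and the Laplace mechanism are due to Dwork et al. [4]. Ghosh et al. [6] introduced universal optimality. Gupte and Sundararajan [7] extended their theorem to minimax consumers, and Schmutte and Yoder [11] to monotone decision problems. Brenner and Nissim [3] introduced the graph criterion for exact universal optimality. Fernandes et al. [5] studied exact optimality and capacity bounds on general metric spaces.

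The closest work is Zeng et al. [12]. We take from it the approximation ratio, the weighted error for yes/no queries, and the use of mechanisms that see more than the yes/no answer. For count-range queries its constant 2 is better than the constant from Theorem 1. Our results cover all families of yes/no queries, and give matching unbounded lower and upper bounds for several counts. A recent preprint [13] studies a different measure, the fraction of each consumer's value of information that a common release of one private state preserves. We know of no earlier characterization of the queries that admit a bounded error ratio.

Several ingredients are standard. Lemma 2 modifies the exponential mechanism [10] with distance scores, a combination used by Johnson and Shmatikov [9] and analyzed by Asi and Duchi [1]. The separation step in Lemma 3 is a multiplicative form of the comparison of experiments [2]. Our lower bounds build on the packing method of Hardt and Talwar [8]. In Lemmas 4 and 5, the packed probability is charged to another consumer's error instead of being compared with total probability 1.

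## 7. CONCLUSION

A family of yes/no queries admits a constant universal ratio exactly when its width is bounded. For arbitrary losses, pairs of consumers determine the best ratio up to a polynomial. For $k$ counts the ratio has order $(\varepsilon n)^{k-1}$, so no constant factor repairs the impossibility results for two or more counts.

Some gaps remain. We have not optimized the exponents in Theorems 1 to 4, and we do not know whether the iterated logarithm in Theorem 4 is necessary. We have assumed $\varepsilon\le1$. Finally, the consumers that force the ratio in Theorem 5 have optimal error probability exponentially small in $L$. A guarantee that also allows a small additive error may have a different characterization.
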